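# Fidelity by Induction: An Elementary Proof for Signed Logarithmic Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Signed logarithmic smoothing (Signed LS) damps importance-weighted rewards without clipping them. Its main guarantee, the surrogate fidelity theorem of Yun et al., bounds the error of the smoothed sum at all rounds simultaneously. The published proof, like the closest time-uniform arguments in the literature, constructs exponential martingales and invokes Ville's maximal inequality. *Can the theorem be proved without this machinery?* We give a proof consisting of one substitution and one backward induction. It uses only the basic rules of conditional expectation and $1+c\le e^c$. It recovers the exact constants and both one-sided refinements, for any integrable adapted sequence. We also show that the penalty in the theorem cannot be reduced at any point.

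## 1 Introduction

Importance-weighted rewards can have heavy tails, and logarithmic smoothing restores exponential concentration at the cost of a bias [2]. Yun et al. [1] extend this operation to feedback of either sign through

$$\psi_\beta(y):=\operatorname{sgn}(y)\,\frac1\beta\log(1+\beta|y|),\qquad \beta>0 .$$

Their Theorem 1 keeps the smoothed sum close to the cumulative conditional mean, up to a second-order penalty. The proof establishes two exponential identities and shows that the conditional exponential moments are finite and positive. It then divides by these moments to build two martingales, applies Ville's inequality [5], and linearizes the logarithms of the normalizers. Adapting the supermartingales of Wang and Ramdas [4] would avoid the division, but would still require the maximal inequality. This leads us to ask:

*How little is needed to prove surrogate fidelity?*

A change of variable absorbs the penalty into the conditional mean. What remains is the inequality $\log(1+z)\le z$, summed over rounds, with each term on the right replaced by its conditional expectation. We bound the probability that this replacement ever costs more than $u$ by working backward from the last round. The induction is borrowed from ruin and queueing theory [6, 7].

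**Contributions.**

- **A proof from first principles.** We prove the full theorem in a few lines, with no stopping time, optional stopping theorem, or imported maximal inequality. Section 4.2 describes the extent and the limits of this saving.
- **The remaining algebra is necessary.** A fidelity bound of this form forces the pointwise inequality on which the proof runs. In particular, the penalty of [1] is the smallest possible one for Signed LS.

## 2 Preliminaries

**Notations.** We fix a horizon $T$ and a filtration $(\mathcal F_t)_{t=0}^T$, and abbreviate $\mathbb E[\,\cdot\mid\mathcal F_t]$ to $\mathbb E_t$. Relations between random variables hold almost surely. Let $g(y):=y^2/(1+\beta|y|)$. For an integrable adapted sequence $Y_1,\dots,Y_T$, we follow [1] and write

$$S_t:=\sum_{\tau\le t}\psi_\beta(Y_\tau),\qquad V_t:=\sum_{\tau\le t}\mathbb E_{\tau-1}[Y_\tau],\qquad Q_t^\pm:=\sum_{\tau\le t}\mathbb E_{\tau-1}\big[\mathbf 1\{\pm Y_\tau>0\}\,g(Y_\tau)\big],$$

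and $Q_t:=Q_t^++Q_t^-$. These quantities are finite because $0\le g(y)\le|y|/\beta$.

**Off-Policy Contextual Bandits.** In the model of [1], the behavior policy $\mu_t$ and the target policy $\pi_t$ are determined by $\mathcal F_{t-1}$. Round $t$ reveals a context $x_t$, an action $a_t\sim\mu_t(\cdot\mid x_t)$ from a countable set, and a reward $R_t$. The feedback is $Y_t=\rho_tR_t$, where $\rho_t=\pi_t(a_t\mid x_t)/\mu_t(a_t\mid x_t)$.

**Assumption 1** (Support coverage). *In each round, $\pi_t(\cdot\mid x_t)\ll\mu_t(\cdot\mid x_t)$.*

**Assumption 2** (Bounded rewards). *In each round, $|R_t|\le1$.*

The only consequence we need is integrability:

$$\mathbb E|Y_t|\le\mathbb E[\rho_t]=\mathbb E\Big[\sum_a\pi_t(a\mid x_t)\Big]=1 .$$

## 3 Absorbing the Penalty: Signed LS as a Plain Logarithm

We rescale the feedback and compress its negative values into $(-1,0)$:

$$Z_t:=\begin{cases}\beta Y_t,&Y_t\ge0,\\[2pt] \beta Y_t/(1-\beta Y_t),&Y_t<0.\end{cases}\tag{1}$$

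The smoothed feedback $\beta\psi_\beta(Y_t)$ is then $\log(1+Z_t)$. The compression raises each negative value by exactly its penalty $\beta^2g(Y_t)$. Consequently, as verified in Appendix A.1,

$$D_t:=\beta(S_t-V_t)-\beta^2Q_t^-=\sum_{\tau\le t}\Big(\log(1+Z_\tau)-\mathbb E_{\tau-1}[Z_\tau]\Big).\tag{2}$$

The right side contains no sign function and no second-order term. The underlying algebra is a rearrangement of the first exponential identity in [1].

## 4 Theoretical Analysis

We first state the fidelity theorem, then compare its proofs, and finally give a converse.

### 4.1 Deviation Bounds for Signed LS

**Theorem 1** (Surrogate fidelity). *Let $Y_1,\dots,Y_T$ be adapted and integrable, as is the case under Assumptions 1 and 2. For all $\beta,u>0$,*

$$\mathbb P\Big(\exists t\le T:\ S_t-V_t>\beta Q_t^-+\frac u\beta\Big)\le e^{-u},\tag{3}$$

$$\mathbb P\Big(\exists t\le T:\ V_t-S_t>\beta Q_t^++\frac u\beta\Big)\le e^{-u}.\tag{4}$$

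*Hence, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|S_t-V_t|\le\beta Q_t+\frac1\beta\log\frac2\delta\qquad\text{for all }1\le t\le T.\tag{5}$$

Inequality (5) is Theorem 1 of [1]. Inequalities (3) and (4) are the one-sided bounds from which that paper derives regret transfer. Appendix A.1 contains the entire proof.

### 4.2 Comparison with Existing Proofs

The proof in [1] is the only one we know for this signed, adaptive statement. The shortest alternative we know is to adapt the argument of Wang and Ramdas [4, Lemma 8 and Theorem 9] to $\psi_\beta$ and $g$. Table 1 compares both with ours.

Table 1: Ingredients of three proofs of Theorem 1.

| | Yun et al. [1] | Adaptation of [4] | This paper |
|---|---|---|---|
| Algebra | two identities and a bound on $\lvert y\rvert$ | an envelope for $e^{\pm\beta\psi_\beta}$ | substitution (1) |
| Finite, positive normalizers | separate proposition | not needed | not needed |
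| Probabilistic argument | martingales, then Ville | supermartingales, then Ville | one induction |
| Imported theorem | Ville's inequality | Ville's inequality | none |

The usual proof of Ville's inequality introduces a first-crossing time, applies optional stopping, and then applies Markov's inequality. We replace these steps with one observation: a path that is below the boundary now can cross it only later.

Our proof is still an exponential-moment argument, and its key line contains the supermartingale inequality for $e^{D_t}$. A reader who takes Ville's inequality for granted will find the adaptation of [4] about as short. The gain over that route is that a proof of this length now leaves nothing to be cited.

### 4.3 Necessity of the Pointwise Bound

Consider another smoothing map $\phi$ and another penalty $\gamma$, both measurable and with $\gamma(Y_t)$ integrable. Suppose that

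$$e^{\pm\beta\phi(y)}\le1\pm\beta y+\beta^2\gamma(y)\qquad\text{for all }y\in\mathbb R.\tag{6}$$

The induction in Appendix A.1 applies to any integrable adapted $Z_t>-1$. Taking $Z_t=\pm\beta Y_t+\beta^2\gamma(Y_t)$ therefore proves (5) with $(\phi,\gamma)$ in place of $(\psi_\beta,g)$. No weaker condition would suffice.

**Proposition 1** (Converse). *Fix $\beta>0$, and let $\phi,\gamma:\mathbb R\to\mathbb R$ vanish at $0$. Suppose there is a constant $C$ such that*

$$\mathbb P\Big(\Big|\sum_{t\le T}\phi(Y_t)-T\,\mathbb E[Y_1]\Big|>\beta T\,\mathbb E[\gamma(Y_1)]+\frac u\beta\Big)\le Ce^{-u}$$

*for all $T\ge1$, all $u>0$, and all i.i.d. bandit instances with finitely many outcomes that satisfy Assumptions 1 and 2. Then (6) holds. In particular, $\phi=\psi_\beta$ forces $\gamma\ge g$.*

The proof is in Appendix A.2. Theorem 1 does not depend on it.

## 5 Related Work

**Logarithmic Smoothing.** Sakhi et al. [2] prove two-sided concentration with the penalty $g$ for i.i.d. feedback of one sign. Haddouche and Sakhi [8] treat sequentially collected data using martingales and Ville's inequality. Ryu et al. [9] place logarithmic smoothing in a wider family of score functions. The signed operator, its exponential identities, and the fidelity theorem are due to Yun et al. [1].

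**Robust Mean Estimation.** Catoni [3] controls a smoothed sum through the envelope $e^{\pm\phi(x)}\le1\pm x+x^2/2$, which is the model for (6). Wang and Ramdas [4] make his argument uniform in time. Their theorem does not directly cover Signed LS, since $\psi_1$ violates that envelope for $0<|x|<1$.

**Ruin and Queueing Theory.** Induction on the number of remaining steps is a classical way to prove Lundberg's ruin inequality and Kingman's waiting-time bound [6]. Delsing and Mandjes [7] give a recent example. We use this induction with conditional probabilities, so that independence is not needed. Proposition 1 adapts the classical fact that the Lundberg exponent cannot be improved [10].

## 6 Conclusion

We proved surrogate fidelity for Signed LS, with its original constants and one-sided refinements, by a substitution and a backward induction. We also showed that its penalty is pointwise minimal. We have not determined whether the factor $2$ inside the logarithm in (5) can be lowered.

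## A Proofs and Technical Details

### A.1 Proof of Theorem 1

**Substitution.** The variable $Z_t$ in (1) satisfies $Z_t>-1$, $|Z_t|\le\beta|Y_t|$, and

$$\log(1+Z_t)=\beta\psi_\beta(Y_t),\qquad Z_t=\beta Y_t+\mathbf 1\{Y_t<0\}\,\beta^2g(Y_t).$$

For $Y_t\ge0$ both identities are immediate. For $\beta Y_t=-b<0$ they reduce to $1-\frac b{1+b}=\frac1{1+b}$ and $-\frac b{1+b}=-b+\frac{b^2}{1+b}$. Summing the first identity and the conditional expectation of the second gives (2).

**Induction.** We show for $t=T,T-1,\dots,0$ that

$$p_t:=\mathbb P\Big(\max_{t\le s\le T}D_s>u\ \Big|\ \mathcal F_t\Big)\le e^{D_t-u}.$$

At the last round, $p_T=\mathbf 1\{D_T>u\}\le e^{D_T-u}$. Assume the claim at $t\ge1$, and let $c=\mathbb E_{t-1}[Z_t]$. On $\{D_{t-1}>u\}$, the claim at $t-1$ holds because its right side exceeds one. On $\{D_{t-1}\le u\}$, the level $u$ can be exceeded only from round $t$ onward, so

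$$p_{t-1}=\mathbb E_{t-1}[p_t]\le\mathbb E_{t-1}\big[e^{D_t-u}\big]=e^{D_{t-1}-u}\,(1+c)\,e^{-c}\le e^{D_{t-1}-u}.$$

The four steps use the tower property, the induction hypothesis, equation (2), and $1+c\le e^c$. Since $D_0=0$, we obtain $\mathbb E[p_0]\le e^{-u}$, which is (3).

**Two-sided bound.** Replacing every $Y_t$ by $-Y_t$ negates $S_t$ and $V_t$ and exchanges $Q_t^+$ with $Q_t^-$. This turns (3) into (4). Adding the two bounds at $u=\log(2/\delta)$ and using $Q_t^\pm\le Q_t$ gives (5). □

### A.2 Proof of Proposition 1

Condition (6) is trivial at $y=0$. Fix $y\ne0$, a sign $\sigma\in\{-1,1\}$, and $0<p<\min\{1,1/|y|\}$. Take one context and two actions. The first action has behavior probability $p$, target probability $p|y|$, and reward $\operatorname{sgn}(y)$. The second has reward $0$. Both assumptions hold, and $Y_t$ equals $y$ with probability $p$ and $0$ otherwise.

Let $N\sim\mathrm{Binomial}(T,p)$ count the plays of the first action, and put

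$$a=\sigma\beta\phi(y),\qquad h=\sigma\beta y+\beta^2\gamma(y),\qquad L=aN-Tph.$$

The hypothesis gives $\mathbb P(L>u)\le Ce^{-u}$ for all $u>0$. Hence, for $0<\theta<1$,

$$\Big[(1-p+pe^{\theta a})\,e^{-\theta ph}\Big]^T=\mathbb E\big[e^{\theta L}\big]\le1+\int_0^\infty\theta e^{\theta u}\,Ce^{-u}\,du=1+\frac{C\theta}{1-\theta}.$$

The right side does not depend on $T$, so the bracket is at most one. Letting $\theta\uparrow1$ gives $e^a-1\le(e^{ph}-1)/p$. Letting $p\downarrow0$ then gives $e^a\le1+h$, which is (6).

Finally, take $\phi=\psi_\beta$ and $\sigma=-\operatorname{sgn}(y)$, and write $b=\beta|y|$. Then (6) gives

$$\beta^2\gamma(y)\ge\frac1{1+b}-1+b=\frac{b^2}{1+b}=\beta^2g(y).\qquad\square$$
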